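\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{Sharp Regret for Multi-Armed Bandits\\ with Metric Movement Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandits in which the learner pays the distance between consecutive actions. Koren, Livni and Mansour found the minimax regret up to polylogarithmic factors, and Gan recently found its exact order for the uniform metric. We find the exact order for every finite metric. With $k$ actions, unit diameter, and a horizon $T$ exceeding a fixed power of $k$, the minimax regret is
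\[
\Theta\big(\cM^{1/3}(T/\log T)^{2/3}\big).
\]
The constants are universal, and $\cM$ is a majorizing-measure functional of the metric. It has order $k$ for the uniform metric and $\log^2k$ for evenly spaced points on a line, and it is not determined by the orders of the covering numbers. Our lower bound holds at all horizons. We also give a simple algorithm whose regret at all horizons is $O(\sqrt{kT}+(W\log k)^{1/3}T^{2/3})$, where $W$ is the weight of a minimum spanning tree.
\end{abstract}

\section{Introduction}

In the adversarial Multi-Armed Bandit (MAB) problem, a learner picks one of $k$ actions in each of $T$ rounds and sees only the loss of that action. To compare two actions she has to move from one to the other. If moves are charged according to a metric, then each comparison has a price, and the regret depends on the geometry of the action set.

Koren, Livni and Mansour \cite{KLM} proved that the minimax regret is $\widetilde\Theta(\max\{\cC^{1/3}T^{2/3},\sqrt{kT}\})$, where $\cC=\sup_r rN_r$ and $N_r$ is the covering number at radius $r$. For long horizons, their upper and lower bounds are at least a factor of order $\log^2T$ apart. For the uniform metric, Gan \cite{Gan} closed the gap and showed that the rate is $k^{1/3}T^{2/3}/\log^{2/3}(2+T/k)$ when $T\ge k$. Comparing with uniform metrics, one obtains the dependence on $T$ for any fixed metric, but with constants that depend on the metric in an undetermined way.

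This paper determines that dependence. We define the \emph{chaining complexity} $\cM$ of a metric and prove that the minimax regret is $\Theta(\cM^{1/3}(T/\log T)^{2/3})$ whenever $T\ge k^{c_0}$. The exponent $c_0$ and the implied constants are universal. The ratio $\cM/\cC$ ranges from a constant to $\log^2k$, so part of the gap in \cite{KLM} comes from the complexity measure itself.

The exponent $c_0$ and the constant in our upper bound are very large. For shorter horizons we improve both bounds of \cite{KLM}, the upper one by a simple and efficient algorithm, but a gap of $O(\log k)$ remains there.

Our upper bound goes through an auxiliary game on a tree, in which the learner buys noisy loss differences along edges. Estimating the losses of all nodes at once loses a factor $\log k$ in this game. Eliminating poor actions does not readily help: deleting half the points of a line may leave it as expensive to explore as before. Our main step removes this factor by self-improvement. From any strategy we build another whose normalized cost is half as large, plus a constant. We then implement the auxiliary game with bandit feedback. The implementation works unless some sequence of actions is much better than the best fixed action, and in that case the learner earns enough negative regret to pay for its failure.

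\subsection{Related Work}

Without movement costs the minimax regret is $\Theta(\min\{T,\sqrt{kT}\})$ \cite{ACFS,AB}. With unit switching costs, batching gives regret of order $T^{2/3}$ \cite{ADT}, and the multi-scale random walk of Dekel, Ding, Koren and Peres \cite{DDKP} shows that this exponent is optimal. Movement costs were studied on the line in \cite{KLM0} and in general metrics in \cite{KLM}. Traveling-salesman tours have been used to limit movement in batched stochastic problems \cite{CK}.

We take two ideas from Gan \cite{Gan}. The first is to compare two actions by giving more weight to observations near a random switching time. Our Lemma~\ref{lem:compare} is a variant of that estimator. The second, which also appears in \cite{CCCEFK}, is that persistent loss differences can be exploited to pay for the variance they cause. Our lower bound uses the walk of \cite{DDKP}, and its power of $\log T$ was first obtained, for the uniform metric, in \cite{Gan}.

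The functional $\cM$ comes from the theory of majorizing measures of Fernique and Talagrand \cite{Tal}. Bednorz \cite{B06,B10,B13} showed that it governs the suprema of processes with $\E(X_i-X_j)^2\le\Delta(i,j)$. Lemmas~\ref{lem:tree} and~\ref{lem:bumps} are versions of the two directions of that result, which we prove in the form we need.

A stochastic relative of our tree game was studied in \cite{DGM}. On a star, our strategy resembles median elimination \cite{EMM}. We also use regret matching \cite{HM}, a prior skewed toward one expert \cite{EKMW}, systematic sampling \cite{Madow}, and the hybrid regularizer of \cite{ZS}.

\section{Problem Setup and Background}

We write $x\lesssim y$ or $x=O(y)$ if $x\le Cy$ for a universal constant $C$, and $x\asymp y$ if this holds in both directions. We put $x_+=\max\{x,0\}$. A function evaluated at a distribution means its average.

\subsection{Multi-armed Bandits with Movement Costs}

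Let $(K,\Delta)$ be a metric space with $k\ge2$ points and diameter $1$. An oblivious adversary fixes $\ell_1,\dots,\ell_T:K\to[0,1]$. In round $t$ the learner, who may randomize, plays $i_t\in K$ and observes $\ell_t(i_t)$. Her \emph{movement regret} is
\[
\E\Big[\sum_{t=1}^T\ell_t(i_t)+\sum_{t=2}^T\Delta(i_{t-1},i_t)\Big]-\min_{i\in K}\sum_{t=1}^T\ell_t(i).
\]
We denote its minimax value by $\cR_T(\Delta)$. Staying at one action shows that $\cR_T\le T$. Padding with zero losses shows that $\cR_T$ is nondecreasing in $T$.

\subsection{Basic Definitions in Metric Spaces}

Let $B_r(i)$ be the closed ball of radius $r$ around $i$, and $N_r$ the least number of such balls that cover $K$. The covering complexity of \cite{KLM} is $\cC=\sup_{0<r<1}rN_r$. Let $W$ be the weight of a minimum spanning tree of $K$. Throughout, $r_h=9^{-h}$.

\begin{definition}[Chaining complexity]
For a probability measure $m$ on $K$, let
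\[
b^m_h(i)=\sqrt{\frac{r_h}{m(B_{r_h}(i))}},\qquad U^m(i)=\sum_{h\ge0}b^m_h(i)\in[1,\infty].
\]
Put $\gamma=\min_m\max_iU^m(i)$. The chaining complexity of $\Delta$ is $\cM=\gamma^2$.
\end{definition}

The minimization is a convex program. For trees we use a second quantity.

\begin{definition}[Network cost]
Let $\cT$ be a rooted tree with edge lengths $d_e>0$. Resistances $\rho_e>0$ are \emph{feasible} if they sum to at most $1$ along every path from the root. The network cost $\cH(\cT)$ is the minimum of $\sum_ed_e/\rho_e$ over feasible resistances.
\end{definition}

A \emph{subtree} is a connected subgraph, rooted at its top node.

\section{Main Results}

\subsection{Long Horizons}

\begin{theorem}[Upper Bound]\label{thm:upper}
There is a universal constant $c_0$ such that, for every $(K,\Delta)$ and every $T\ge k^{c_0}$,
\[
\cR_T(\Delta)\lesssim\cM^{1/3}(T/\log T)^{2/3}.
\]
\end{theorem}

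\begin{theorem}[Lower Bound]\label{thm:lower}
For every $(K,\Delta)$ and every $T\ge2$,
\[
\cR_T(\Delta)\gtrsim\min\big\{T,\ \sqrt{kT}+\cM^{1/3}(T/\log T)^{2/3}\big\}.
\]
\end{theorem}

For $T\ge k^{c_0}$ the two bounds match, for each individual metric. The next proposition relates them to covering numbers. All three statements are proved in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:compare}
We have $\cC\lesssim\cM\lesssim\cC\log^2k$ and $W\lesssim\min\{\cM,\cC\log k\}$. Moreover,
\begin{equation}\label{eq:sandwich}
\sum_{h\ge0}\sqrt{\frac{r_hk}{\max_i|B_{r_h}(i)|}}\ \le\ \gamma\ \le\ \sum_{h\ge0}\sqrt{r_hN_{r_h/2}}.
\end{equation}
\end{proposition}

Here are three examples, with $T\ge k^{c_0}$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\hline
Metric & Order of $\cC$ & Order of $\cM$ & Order of $\cR_T$\\
\hline
Uniform & $k$ & $k$ & $k^{1/3}(T/\log T)^{2/3}$\\
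Evenly spaced points of $[0,1]$ & $1$ & $\log^2k$ & $(\log k)^{2/3}(T/\log T)^{2/3}$\\
Dyadic star & $1$ & $\log k$ & $(\log k)^{1/3}(T/\log T)^{2/3}$\\
\hline
\end{tabular}
\end{center}
The first two rows follow from \eqref{eq:sandwich}, and the first agrees with \cite{Gan}. The dyadic star has a center and, for each $j=1,\dots,H$, has $2^j$ leaves at distance $2^{-j}$ from it. For this space $\cM\gtrsim W=H$. Placing mass $1/2$ on the center and $2^{-j}/(2H)$ on each leaf at distance $2^{-j}$ gives $\cM\lesssim H$.

The line and the star both have $N_r\asymp\min\{1/r,k\}$ at every scale, yet their regrets have different orders. Also, on a line with about $T^{1/c_0}$ points the regret is $\Theta(T^{2/3})$, so the logarithmic saving of the uniform case disappears.

\subsection{Arbitrary Horizons}

\begin{theorem}\label{thm:sweep}
For every $(K,\Delta)$ and every $T$, an efficient algorithm has movement regret
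\[
O\big(\sqrt{kT}+(W\log k)^{1/3}T^{2/3}\big).
\]
\end{theorem}

By Proposition~\ref{prop:compare}, this is $O(\sqrt{kT}+\cC^{1/3}(T\log k)^{2/3})$. It has no factor $\log T$, and its first term has no logarithm at all. Since $W\lesssim\cM$, Theorems~\ref{thm:lower} and~\ref{thm:sweep} determine $\cR_T$ within a factor $O(\log k)$ for $T<k^{c_0}$.

\section{Algorithms}

We first solve a game on trees, and then reduce the bandit problem in a general metric to it. The section ends with the proof of Theorem~\ref{thm:sweep}.

\subsection{Trees: A Self-Improving Strategy}\label{sec:game}

The \emph{sampling game} is played for $n$ rounds on a rooted tree $\cT$ with edge lengths $d_e$. An instance fixes in advance a distribution $P_{t,e}$ on $[-1,1]$ for each round $t$ and edge $e$. The loss $y_t(v)$ of a node is the sum of the means of the $P_{t,e}$ along the path from the root to $v$.

In round $t$, a strategy chooses a distribution $q_t$ on the nodes and a number of samples to buy on each edge. It then sees that many independent samples from $P_{t,e}$, and pays $d_e$ for each. It sees nothing else. Its average loss is $Y=\frac1n\sum_ty_t(q_t)$, and that of a node is $Y(v)=\frac1n\sum_ty_t(v)$.

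Let $\sigma_t^2$ be the largest second moment among the $P_{t,e}$, and let $z_t=\max_{v,v'}|y_t(v)-y_t(v')|$. Fix a known noise level $\sigma>0$. An instance is \emph{$(\eps,A)$-regular} if
\[
\sum_t(\sigma_t^2-\sigma^2)_+\le\frac{\sigma^2n}{A}
\qquad\text{and}\qquad
\sum_tz_t^2\le\Big(\frac{\eps n}{A}\Big)^2.
\]

Fix $\kappa\ge2$, and let $n_0$ be the universal even integer specified below. A \emph{$(V,A)$-scheme}, with $A\ge1$, provides a strategy for every tree with at most $\kappa$ nodes, every $n\ge A$ that is a power of $n_0$, and every accuracy $\eps>0$, such that:
\begin{enumerate}[nosep,label=(\roman*)]
\item on every instance, the expected payment is at most $V\sigma^2\cH(\cT)/\eps^2$;
\item on every $(\eps,A)$-regular instance, $\E(Y-Y(v))_+\le\eps$ for every node $v$.
\end{enumerate}

\begin{theorem}\label{thm:game}
There is a $(V,A)$-scheme with $V=O(1)$ and $A\le\kappa^{O(1)}$.
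\end{theorem}

The basic operation is a \emph{survey}, which samples each edge at a rate proportional to $1/\rho_e$.

\begin{lemma}[Surveys]\label{lem:survey}
Let finitely many strategies, indexed by $a$, run in parallel with average losses $Y_a$. Fix weights $\nu_a\ge0$ with sum at most $1$. For an additional expected payment of $\sigma^2\cH(\cT)/\delta^2$, one can compute estimates $\widehat Y_a$ and play with average loss $Y$ so that, on every $(\delta,1)$-regular instance,
\[
\E(\widehat Y_a-Y_a)^2\le2\delta^2\quad\text{for all }a,
\qquad
\E\sum_a\nu_a(Y-Y_a)_+^2\le34\delta^2.
\]
\end{lemma}

\begin{lemma}[Self-improvement]\label{lem:boost}
There is a universal constant $C_1$ such that any $(V,A)$-scheme yields a $(V/2+C_1,\,C_1A)$-scheme.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Apply Lemma~\ref{lem:survey} to the strategies that stay at one node, with equal weights and $\delta=\eps/(6\sqrt\kappa)$. This gives a $(36\kappa,6\sqrt\kappa)$-scheme. Now apply Lemma~\ref{lem:boost} a total of $\lceil\log_2(36\kappa)\rceil$ times.
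\end{proof}

We describe the construction for Lemma~\ref{lem:boost} here, and prove both lemmas in Appendix~\ref{app:game}. The saving comes from cutting a tree into $s$ layers of equal resistance. Their network costs add up to only a $1/s$ fraction of the original cost. We examine the layers one after another from the bottom, carrying a small part of each layer up to the next.

\paragraph{Constants.}
Set $\lambda=18000$, $b=8\lambda$ and $P=4\lambda^2$. Choose an integer $s\ge3$ so large that $M=\lceil2b\ln(2s)\rceil$ satisfies $PM/s\le1/\lambda$. Put
\[
n_0=b^s,\qquad f=\frac1{s^2M},\qquad \Gamma=n_0^3(PM+5).
\]
Write the target accuracy as $23\eps$, and let $\delta=\frac\eps8\sqrt{f/\Gamma}$. Split the $n$ rounds into $n_0$ equal \emph{windows}.

\paragraph{Clusters and pieces.}
Fix optimal resistances, and give edge $e$ the \emph{mass} $d_e/\rho_e$. The total mass is $\cH=\cH(\cT)$. With masses as lengths, a depth-first tour has length $2\cH$. Cut it into $n_0^3$ equal intervals. The nodes visited in one interval, if there are any, form a subtree that we call a \emph{cluster}. The clusters cover all nodes, and each cluster $S$ has mass $\mu(S)\le2\cH/n_0^3$.

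The depth of a node in $S$ is the resistance of its path to the root of $S$. For $j=1,\dots,s$, \emph{layer} $j$ consists of the nodes with depth in $(\frac{s-j}s,\frac{s-j+1}s]$, with the root added to layer $s$. A \emph{piece} is a connected component of a layer. Layer $s$ is a single piece.

The \emph{branch} of any other piece $Q$ consists of $Q$, its descendants in $S$, and the edge entering $Q$ from its parent piece. Branches of different pieces in one layer share no edge. Give the pieces of each layer weights that sum to $1$ and are proportional to the masses of their branches. The top piece has weight $1$.

\paragraph{Calls and tests.}
A \emph{call} runs the given scheme on a subtree for one window. A \emph{test} consists of calls in a common window, with weights that sum to $1$. It estimates their average losses by its own survey of $\cT$ with parameter $\delta$, and sorts the calls by increasing estimate. It \emph{promotes} the longest initial list of total weight at most $f$. Its \emph{score} is the estimate of the next call. In particular, a test with one call promotes nothing, and its score is that call's estimate. Every call and survey uses fresh samples and fresh randomness.

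\paragraph{The new strategy.}
The following components run concurrently.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Probes.} In every window, each cluster $S$ performs a test with a single call on $S$. Its accuracy is $\eps\max\{\lambda,n_0\xi\}$, for a fresh uniform $\xi\in[0,1]$.

\item \emph{Climbs.} Each cluster performs $P$ independent climbs. A climb draws $x$ uniformly from $\{1,\dots,n_0\}$ and has stages $j=1,\dots,s$. Stage $j$ draws $M$ independent uniform integers from $I_j=[x+b^{j-1},x+b^j)$. For each draw it performs a test in the window with that index, unless the index exceeds $n_0$ or layer $j$ is empty.

This test has one call of accuracy $\eps$ for each piece $Q$ of layer $j$, with the weight of $Q$. The call runs on the subtree $\cT_Q$ formed by $Q$ and the branches of those child pieces of $Q$ that had a call promoted earlier in this climb.

\item \emph{Admissions.} At the end of a window, a cluster is \emph{admitted} if one of its scores in that window is strictly below all scores of all other clusters in that window. In every later window, make a call of accuracy $\eps$ on each admitted cluster.

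\item \emph{Guards.} In every window, make three calls on $\cT$ with accuracy $n_0^{2/3}\eps$.

\item \emph{Play.} In every window, combine all its calls by Lemma~\ref{lem:survey} with parameter $\delta$. A call in a test gets its weight in that test divided by $\Gamma$. Every other call gets weight $1/\Gamma$.
\end{enumerate}
The weights in step (5) sum to at most $1$ by the choice of $\Gamma$.

\subsection{General Finite Metrics}\label{sec:reduction}

We need a tree that represents the metric, and a way to produce samples on its edges.

\begin{lemma}\label{lem:tree}
There is a rooted tree $\cT$ with leaf set $K$, at most $k^2$ nodes, and $\cH(\cT)\lesssim\cM$, with the following property. The length of an edge from a node $v$ to a child is at least the $\Delta$-diameter of the set of leaves below $v$.
\end{lemma}

\begin{proof}
Let $m$ attain $\gamma$; it has full support. Write $b_h=b_h^m$ and $H=\lceil\log_9k\rceil$. For $0\le h<H$, scan $K$ by increasing $b_h$, and put a point in $F_h$ if it is farther than $4r_h$ from all points already there. Set $F_H=K$.

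Level $h$ of the tree is a copy of $F_h$, and $F_0$ is a single point. Each $x\in F_{h+1}$ gets a parent $y\in F_h$ with $\Delta(x,y)\le4r_h$ and $b_h(y)\le b_h(x)$. Keep only the level-$H$ nodes and their ancestors. A node at level $h$ is within $4.5r_h$ of its leaves, so giving its downward edges length $9r_h$ ensures the stated property.

Give the edge entering a leaf resistance $1/4$. For $1\le h<H$, give the edge entering $y\in F_h$ resistance $b_h(y)/(4\gamma)$. If $y_h$ denotes the level-$h$ ancestor of a leaf $i$, then $B_{r_{h+1}}(i)\subseteq B_{r_h}(y_{h+1})$. Hence
\[
b_h(y_h)\le b_h(y_{h+1})\le3b_{h+1}(i),
\]
so the resistances are feasible. With $a_h(y)=r_h/b_h(y)=\sqrt{r_hm(B_{r_h}(y))}$, we obtain
\[
\cH(\cT)\lesssim1+\gamma\sum_{h<H}\sum_{y\in F_h}a_h(y).
\]

To bound the sum, start from $(z,j)=(y,h)$. As long as some $x\in B_{r_j}(z)$ has $a_{j+1}(x)>2a_j(z)$, move to $(x,j+1)$. The process stops, because $0<a_j\le1$. At the final pair we have $a_h(y)\le2^{h-j}a_j(z)$ and $B_{r_j}(z)\subseteq B_{2r_h}(y)$. Also $b_{j+1}(x)\ge r_j/(18a_j(z))$ for all $x\in B_{r_j}(z)$, which gives $\sum_{x\in B_{r_j}(z)}m(x)b_{j+1}(x)\ge a_j(z)/18$. Therefore
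\[
a_h(y)\le18\sum_{x\in B_{2r_h}(y)}m(x)\sum_{j\ge h}2^{h-j}b_{j+1}(x).
\]
For fixed $h<H$, the balls $B_{2r_h}(y)$ with $y\in F_h$ are disjoint. Summing over $y$ and $h$ thus gives at most $36\sum_xm(x)U^m(x)\le36\gamma$.
\end{proof}

Next consider a \emph{slot} of rounds, divided into $u$ equal \emph{cells} indexed modulo $u$, where $u\ge4$ is even. Let $\alpha_c$ and $\alpha'_c$ be the average losses of actions $i$ and $j$ in cell $c$. A \emph{comparison} uses a uniformly random offset $c$. It plays $j$ in cells $c+1,\dots,c+u/2-1$ and $i$ in the others, and returns
\[
X=\frac1Z\sum_{a=1}^{u/2-1}\frac{\alpha'_{c+a}-\alpha_{c-a}}a,
\qquad\text{where } Z=\sum_{a=1}^{u/2-1}\frac1a.
\]
Starting and ending at $i$, it travels at most $4\Delta(i,j)$.

\begin{lemma}[cf.\ \cite{Gan}]\label{lem:compare}
We have $|X|\le1$, $\ \E X=\frac1u\sum_c(\alpha'_c-\alpha_c)$, and
\[
\E X^2\le\frac{32}{Z^2}+\frac2u\sum_c|\alpha'_c-\alpha_c|.
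\]
\end{lemma}

\begin{proof}
The first two claims are immediate. Write $X=X_1+X_2$, where $X_1$ is obtained from $X$ by replacing $\alpha'$ with $\alpha$. As a function of the offset, $X_1$ is a cyclic convolution of $\alpha$. Its Fourier multipliers have modulus $\frac2Z|\sum_a\sin(a\theta)/a|$, which is at most $4/Z$ by the classical uniform bound on these partial sums. Parseval's identity gives $\E X_1^2\le16/Z^2$. The term $X_2$ is a convex combination of the differences $\alpha'_{c+a}-\alpha_{c+a}$, so $\E X_2^2\le\E|X_2|\le\frac1u\sum_c|\alpha'_c-\alpha_c|$.
\end{proof}

\paragraph{Time scales.}
After increasing $T$ by at most a constant factor, assume that $T=u^{222}$ with $u$ a power of $n_0$. Divide time into $n=u^{147}$ \emph{epochs} of length $L=u^{75}$. An epoch has $J=u^{54}$ \emph{segments}, a segment has $u^2$ slots, and a slot has $u$ cells of length $l=u^{18}$. For $\tau\in\{l,L\}$, put $\beta_\tau=\tau^{1/3}/L$ and $\Lambda_\tau=u^{151}/\beta_\tau$. Explicitly,
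\[
\beta_l=u^{-69},\qquad\beta_L=u^{-50},\qquad\Lambda_l=u^{220},\qquad\Lambda_L=u^{201}.
\]
Let $R=\cM^{1/3}(T/\log T)^{2/3}$. The learner simulates the strategy of Theorem~\ref{thm:game} on the tree of Lemma~\ref{lem:tree}, one round per epoch, with
\[
\kappa=k^2,\qquad\sigma^2=32/Z^2\asymp1/\log^2T,\qquad\eps=R/T.
\]

\paragraph{Proxies.}
Epoch $t$ will produce an estimate $\widehat\ell_t(i)\in[0,1]$ for every action. Put $\widehat\Sigma_t=L\sum_{t'\le t}\widehat\ell_{t'}$. The \emph{active} actions in epoch $t$ are
\[
K_t=\big\{i:\widehat\Sigma_{t-1}(i)\le\min_j\widehat\Sigma_{t-1}(j)+3\Lambda_L\big\}.
\]
The \emph{proxy} $\pi_t(v)$ of a node $v$ is the first active leaf at or below $v$, in a fixed order. If there is none, it is the proxy of the parent of $v$. By Lemma~\ref{lem:tree}, the proxies of the two ends of an edge $e$ are within distance $d_e$.

\paragraph{The learner.}
Independently, each epoch is labeled \emph{$\tau$-tracking} with probability $\beta_\tau$, for $\tau\in\{l,L\}$, and \emph{ordinary} otherwise.

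In a $\tau$-tracking epoch, run the algorithm of Theorem~\ref{thm:sweep}, restarting it every $\tau$ rounds. Set $\widehat\ell_t=0$, and answer all sample requests of the simulated strategy with $0$.

In an ordinary epoch, assign distinct segments to the edges of $\cT$ and to the actions, uniformly at random. Then play as follows.
\begin{enumerate}[label=(\arabic*)]
\item In the segment of action $i$, play $i$ in one uniformly random round. Let $\widehat\ell_t(i)$ be the observed loss.
\item In the segment of edge $e$, let $i$ and $j$ be the proxies of its upper and lower ends. Draw an independent offset for every slot. For each sample requested on $e$, choose a slot uniformly, with replacement. Perform the comparison in the chosen slots, and answer each request with the value of its slot. Stay at $i$ in the other slots.
\item In all remaining rounds play a single \emph{default action}, drawn at the start of the epoch by exponential weights over $k+1$ experts. Each action is an expert with prior weight $1/T$. The last expert has prior weight $1-k/T$ and recommends the image $\pi_t(q_t)$ of the simulated strategy's distribution. The learning rate is $1/L$, and the losses are $\widehat\ell_t$.
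\end{enumerate}
Appendix~\ref{app:upper} shows that this learner has movement regret $O(R)$.

\subsection{Arbitrary Horizons: Sweeping a Tour}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
We may assume $T\ge k$, since otherwise a fixed action suffices. Order $K$ along a closed tour of length at most $2W$, and note that $1\le W\le k$. In this proof, use $n=\lceil T/L\rceil$ blocks of length $L=\lceil(W^2T/\ln k)^{1/3}\rceil$, padding with zero losses. Then $n\asymp T/L$.

Given a distribution $p$ for a block, place arcs of lengths $p_i$ around $\mathbb R/\mathbb Z$ in tour order. Draw a uniform point $\theta$. In round $j=0,\dots,L-1$ of the block, play the action whose arc contains $\theta+j/L$. Each play has law $p$, and the movement is at most $2W+1$ per block.

Let $\widehat\ell(i)$ be the total loss observed on $i$ in the block, divided by $Lp_i$. It is unbiased for the average loss of $i$. Since $i$ is played at most $Lp_i+1$ times,
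\[
0\le\widehat\ell(i)\le1+\frac1{Lp_i},\qquad\text{so}\qquad\E\,\widehat\ell(i)^2\le1+\frac1{Lp_i}.
\]

Choose $p$ by follow-the-regularized-leader with regularizer $\sum_i\psi(p_i)$, where $\psi(x)=\alpha x\ln x-4\beta\sqrt x$. Its regret on the estimates is at most $\alpha\ln k+4\beta\sqrt k$ plus a term $\langle\widehat\ell,p-p'\rangle-D(p',p)$ for each block. Here $p'$ is the next iterate and $D$ is the Bregman divergence. Since $\widehat\ell\ge0$ and $\psi''(x)=\alpha/x+\beta x^{-3/2}$ is decreasing, that term is at most $\sum_i\widehat\ell(i)^2/\psi''(p_i)$. Its expectation is thus at most $1/\alpha+\sqrt k/(\beta L)$.

Take $\alpha=\sqrt{n/\ln k}$ and $\beta=\sqrt{n/L}$. Multiplying by $L$ and adding the movement gives $O(\sqrt{LT\log k}+\sqrt{kT}+WT/L)$, which is the claimed bound.
\end{proof}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

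We analyze the learner of Section~\ref{sec:reduction}. Write $x\preceq y$ if $x\le(k\log T)^{O(1)}y$. We take $c_0$ so large that each of the finitely many factors hidden by this notation is at most $u$. In particular, the parameter $A\preceq1$ of Theorem~\ref{thm:game} is at most $n$, and an epoch has enough segments. Since $u^{148}\preceq R$, any quantity that is $\preceq n$ is at most $R$.

Let $i^*$ be a best fixed action and $v^*$ its leaf. Let $\bar\ell_t(i)$ be the average loss of $i$ in epoch $t$, and put $\Sigma_t=L\sum_{t'\le t}\bar\ell_{t'}$. For $\tau\in\{l,L\}$, cut the first $t$ epochs into blocks of length $\tau$, and define
\[
D_t^\tau(i)=\Sigma_t(i)-\sum_{\text{blocks}}\ \min_j\,(\text{total loss of $j$ in the block}).
\]
These quantities are deterministic, nonnegative and nondecreasing in $t$. They satisfy $D^\tau_t(i)-D^\tau_t(j)=\Sigma_t(i)-\Sigma_t(j)$. Put
\[
D^\tau=D_n^\tau(i^*),\qquad
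\phi_t^\tau=\frac1L\sum_{i\in K_t}\big(D_t^\tau(i)-D_{t-1}^\tau(i)\big).
\]

\paragraph{Active actions.}
Let $\cE$ be the event that $|\widehat\Sigma_t(i)-\Sigma_t(i)|\le\Lambda_L$ for all $t$ and $i$. The estimates are independent across epochs. The bias of $\widehat\Sigma_t$ is at most $2\beta_LT=2u^{172}$, and $L\sqrt n\le u^{149}$. Hoeffding's inequality therefore gives $\Pr(\cE^c)\le T^{-2}$.

On $\cE$, an action $i\in K_t$ has $\Sigma_t(i)-\Sigma_t(i^*)\le5\Lambda_L+L\le6\Lambda_L$. Applying this at the last epoch in which each action is active, we get
\begin{equation}\label{eq:active}
L\sum_t\phi_t^\tau\le k(D^\tau+6\Lambda_L)\qquad\text{on }\cE.
\end{equation}

\paragraph{Tracking epochs.}
On a block of length $\tau$, the algorithm of Theorem~\ref{thm:sweep} has movement regret $\preceq\tau^{2/3}$, including the move into the block. Note that $\beta_\tau T\tau^{-1/3}=n$. So the tracking epochs contribute at most $O(R)-\sum_\tau\beta_\tau D^\tau$ to the expected movement regret against $i^*$.

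\paragraph{Ordinary epochs.}
Let $\omega$ collect, for all epochs, the labels, the segment assignments, the rounds drawn in step (1), and the offsets of all slots. Given $\omega$, the estimates and proxies are fixed. So is the value that a comparison would return in each slot.

Conditionally on $\omega$, the simulated strategy therefore faces a \emph{fixed instance} of the sampling game. In an ordinary epoch, $P_{t,e}$ is uniform on the $u^2$ slot values in the segment of $e$. In a tracking epoch it is the point mass at $0$.

An ordinary epoch has movement $O(\kappa)$, plus at most $4d_e$ for each sample on $e$. By Theorem~\ref{thm:game}, the expected total is $O(\kappa n+\sigma^2\cM/\eps^2)=O(R)$.

To bound the losses, condition on the past, on the epoch being ordinary, on its default action, and on the numbers of requested samples. By symmetry, the action played then has the same law in every round of the epoch. A round falls under step (1) with probability $k/L$. It falls under step (2) with probability at most $\kappa/J$, and the action is then active. It falls under step (3) with a fixed probability $\zeta\in[0,1]$.

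Every active $i$ has $\bar\ell_t(i)-\bar\ell_t(i^*)\le\phi_t^L$. Let $F$ be the expectation of $L\sum_t(\bar\ell_t(\text{default action})-\bar\ell_t(i^*))$, summed over ordinary epochs. The expected excess loss in ordinary epochs is then at most
\[
\zeta F+kn+\frac\kappa J\,\E\Big[L\sum_t\phi^L_t\Big].
\]
Apply \eqref{eq:active}, using $\Lambda_L/J=n$ and $\kappa k/J\le\beta_L/2$. Adding all contributions,
\begin{equation}\label{eq:master}
\text{movement regret}\ \le\ O(R)+\zeta F-\frac12\sum_\tau\beta_\tau D^\tau.
\end{equation}

Exponential weights with rate $\eta$ and losses in $[0,1]$ has regret at most $\eta^{-1}\ln(1/\nu)+\eta n$ against an expert of prior weight $\nu$. The estimates $\widehat\ell_t$ are unbiased in ordinary epochs and vanish in the others. Comparing with $i^*$ and with the last expert gives
\begin{equation}\label{eq:hedge}
F\le L^2\ln T+n\preceq u^{150},\qquad
F\le2n+L\,\E\sum_{t\text{ ordinary}}\big(\bar\ell_t(\pi_t(q_t))-\bar\ell_t(i^*)\big).
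\end{equation}
We distinguish two cases, which depend only on the loss sequence.

\paragraph{Case 1: $D^\tau\ge\Lambda_\tau$ for some $\tau$.}
The subtracted term in \eqref{eq:master} is at least $u^{151}/2$. This is at least $\zeta F$, by the first bound in \eqref{eq:hedge}. The regret is therefore $O(R)$.

\paragraph{Case 2: $D^\tau<\Lambda_\tau$ for both $\tau$.}
Now $\Sigma_t(i^*)-\Sigma_t(j)\le D^L_t(i^*)<\Lambda_L$ for all $t$ and $j$. So on $\cE$ the action $i^*$ is always active, and $\pi_t(v^*)=i^*$.

In an ordinary epoch, by Lemma~\ref{lem:compare} and telescoping, $y_t(v)-y_t(v^*)$ has mean $\bar\ell_t(\pi_t(v))-\bar\ell_t(\pi_t(v^*))$ given the past. The second bound in \eqref{eq:hedge} thus gives
\begin{equation}\label{eq:togame}
F\le O(R)+L\,\E\sum_t\big(y_t(q_t)-y_t(v^*)\big).
\end{equation}
It remains to check that the instance is regular with high probability.

For an edge $e$, take the absolute difference between the average losses of its two proxies in a cell, and let $\psi_e$ be its average over the cells of the segment of $e$. Both proxies are active, so $\E[\psi_e\mid\text{past}]\le\phi_t^l$. Given the segment, the $u^2$ slot values are independent and lie in $[-1,1]$. By Lemma~\ref{lem:compare}, their average has second moment at most $u^{-2}+\psi_e$. The average of their squares has mean at most $\sigma^2+2\psi_e$ and standard deviation at most $1/u$. Summing over edges,
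\[
\E[z_t^2\mid\text{past}]\le\kappa^2(u^{-2}+\phi_t^l),\qquad
\E[(\sigma_t^2-\sigma^2)_+\mid\text{past}]\le\kappa(u^{-1}+2\phi_t^l).
\]
Both variables vanish in tracking epochs and are always at most $\kappa^2$. On $\cE$, \eqref{eq:active} gives $\sum_t\phi_t^l\le7ku^{145}$. By Azuma's inequality, with probability $1-O(T^{-2})$,
\[
\sum_tz_t^2\preceq u^{145},\qquad\sum_t(\sigma_t^2-\sigma^2)_+\preceq u^{146}.
\]
On the other hand, $u^{146}\preceq(\eps n/A)^2$ and $u^{147}\preceq\sigma^2n/A$. So the instance determined by $\omega$ is $(\eps,A)$-regular with probability $1-O(T^{-2})$.

Apply Theorem~\ref{thm:game} conditionally on $\omega$, and use $z_t\le\kappa$ on irregular instances. The last term of \eqref{eq:togame} is at most $L\eps n+O(\kappa/T)=O(R)$. Together with \eqref{eq:master}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We hide a function with a single peak whose increments are small on average.

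\begin{lemma}\label{lem:equalize}
Some probability measure $p$ on $K$ has $U^p(i)\ge\gamma$ for every $i$.
\end{lemma}

\begin{proof}
The functions $\varphi_i(p)=(1/U^p(i)-1/\gamma)_+$ are continuous, and $\varphi_i(p)=0$ when $p_i=0$. By the definition of $\gamma$, at least one of them vanishes at each $p$. Suppose they never all vanish together. Then $\varphi/\|\varphi\|_1$ is a continuous map from the simplex to its boundary that sends every face into itself. By Brouwer's theorem, a continuous self-map of the simplex that preserves faces is onto, a contradiction.
\end{proof}

\begin{lemma}\label{lem:bumps}
There are a random point $I\in K$ and functions $f_i:K\to[0,1]$ with $f_I(I)=1$ such that, for all $x,y\in K$,
\[
\E f_I(x)\le\tfrac12,\qquad\E f_I(x)^2\lesssim\frac1\cM,\qquad\E\big(f_I(x)-f_I(y)\big)^2\lesssim\frac{\Delta(x,y)}\cM.
\]
\end{lemma}

\begin{proof}
If $\gamma<3$, take $I$ uniform on two points at distance $1$, and $f_i(x)=1-\Delta(i,x)$. Otherwise draw $I$ from the measure $p$ of Lemma~\ref{lem:equalize}. For $i$ in its support, set
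\[
f_i(x)=\frac1{U^p(i)}\sum_{h\ge0}b_h^p(i)\Big(1-\frac{2\Delta(i,x)}{r_h}\Big)_+.
\]
If $i\in B_{r_h/2}(x)$, then $B_{r_h}(i)\supseteq B_{r_h/2}(x)$. Hence $\E[b^p_h(I)^2\,\mathbf 1\{I\in B_{r_h/2}(x)\}]\le r_h$. By Minkowski's inequality, $\|f_I(x)\|_2\le\gamma^{-1}\sum_h3^{-h}=3/(2\gamma)$, which gives the first two claims. In the same way,
\[
\|f_I(x)-f_I(y)\|_2\le\frac1\gamma\sum_h\sqrt{2r_h}\,\min\Big\{1,\frac{2\Delta(x,y)}{r_h}\Big\}\lesssim\frac{\sqrt{\Delta(x,y)}}\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound $\Omega(\min\{T,\sqrt{kT}\})$ holds even without movement costs \cite{ACFS}. Put $d=\lfloor\log_2T\rfloor+1$ and
\[
\eps=c\min\big\{1,(\cM/(Td^2))^{1/3}\big\}
\]
for a small universal $c\le1/4$. It suffices to prove that $\cR_T\ge\eps T/4$.

Following \cite{DDKP}, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Set $G_0=0$ and $G_t=G_{t^-}+\xi_t$, where the $\xi_t$ are independent centered Gaussians of variance $1/(128d)$. Each $G_t$ is a sum of at most $d$ of them, so $\Pr(|G_t|>1/4)\le1/8$ by Chebyshev's inequality. Each round lies in at most $d$ of the intervals $(t^-,t]$, because intervals of equal length are disjoint. With $I$ from Lemma~\ref{lem:bumps}, independent of the walk, let
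\[
\ell_t(x)=\operatorname{clip}_{[0,1]}\big(\tfrac12+G_t-\eps f_I(x)\big).
\]
The difference $\ell_t(x)-\ell_t(I)$ always lies in $[0,\eps]$. It equals $\eps(1-f_I(x))$ when $|G_t|\le1/4$.

We may fix a deterministic learner. Freeze her at her current action just before her total movement would exceed $\eps T$. On every outcome, the original excess loss over $I$ plus the original movement is at least the frozen learner's excess loss. Indeed, either the two runs agree, or the original movement exceeds $\eps T$. So it suffices to bound the excess loss of the frozen learner from below.

Let $\Pr_i$ be the law of the sequence $O_t=G_t-\eps f_i(i_t)$ given $I=i$, and let $\Pr_0$ be its law when $f_i$ is replaced by $0$. This sequence determines the learner's observations. With the conventions $O_0=0$ and $f_i(i_0)=0$, we have $O_t-O_{t^-}=\xi_t-\eps(f_i(i_t)-f_i(i_{t^-}))$. The chain rule gives
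\[
\mathrm{KL}(\Pr_0\|\Pr_i)=64d\,\eps^2\,\E_0\sum_t\big(f_i(i_t)-f_i(i_{t^-})\big)^2.
\]
At most $d$ terms have $t^-=0$. For the others, the triangle inequality gives $\sum_t\Delta(i_t,i_{t^-})\le d\eps T$. Averaging over $I$ and using Lemma~\ref{lem:bumps},
\[
\E_I\,\mathrm{KL}(\Pr_0\|\Pr_I)\lesssim\frac{d^2\eps^2(\eps T+1)}\cM\le c^3+c^2,
\]
where the last step uses $d\le T$ and $\cM\ge1$. For small $c$, Pinsker's inequality bounds the average total variation distance by $1/8$. Hence $\E f_I(i_t)\le1/2+1/8$ for each $t$. The expected excess loss in each round is therefore at least $\eps(1-\frac58-\frac18)=\eps/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}

For any $m$ we have $\frac1k\sum_im(B_r(i))\le\frac1k\max_j|B_r(j)|$. Averaging $U^m(i)$ over $i$ and applying Jensen's inequality gives the left side of \eqref{eq:sandwich}.

For the right side, take $p$ from Lemma~\ref{lem:equalize}, and partition $K$ into $N_{r_h/2}$ sets $E$ of diameter at most $r_h$. Summing over the support of $p$,
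\[
\sum_ip_ib^p_h(i)\le\sum_E\sqrt{r_hp(E)}\le\sqrt{r_hN_{r_h/2}}.
\]
Now sum over $h$. Since $r_hN_{r_h/2}\le\min\{2\cC,kr_h\}$ and $\cC\ge1$, this also gives $\cM\lesssim\cC\log^2k$.

For $0<r<1$, a maximal set with pairwise distances above $r$ has at least $N_r$ points. If $r_h\in(r/18,r/2]$, the $r_h$-balls around them are disjoint, so one of them has $m$-measure at most $1/N_r$. Thus $\cM\ge rN_r/18$.

Finally, each edge $e$ of the tree in Lemma~\ref{lem:tree} joins two points of $K$ at distance at most $d_e$, so $W\le\sum_ed_e$. This sum is at most $\cH(\cT)\lesssim\cM$. It is also $O(1+\sum_{h<H}r_h|F_h|)=O(\cC\log k)$, because $|F_h|\le N_{r_h}$ for $h<H$. \qed

\section{Analysis of the Tree Strategy}\label{app:game}

\subsection{Proof of Lemma~\ref{lem:survey}}

Take optimal resistances and let $c=\sigma^2/(\delta^2n)$. In each round, after the plays are chosen, buy a Poisson number of samples with mean $c/\rho_e$ on each edge $e$. The expected total payment is $cn\cH(\cT)$, as claimed.

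Multiply the sum of the samples on $e$ by $\rho_e/c$. The result is unbiased for the mean of $P_{t,e}$ and has variance at most $\rho_e\sigma_t^2/c$. Adding along paths gives unbiased estimates $\widehat y_t(v)$ with variance at most $\sigma_t^2/c$. By Jensen's inequality, the same bound holds for $\widehat y_t(q)$ for any distribution $q$.

Let $q_t^a$ be the play of strategy $a$, and put $\widehat Y_a=\frac1n\sum_t\widehat y_t(q_t^a)$. The errors are martingale differences, and regularity gives $\sum_t\sigma_t^2\le2\sigma^2n$. Hence $\E(\widehat Y_a-Y_a)^2\le2\delta^2$.

For the second claim, put $x_{t,a}=\widehat y_t(q_t)-\widehat y_t(q_t^a)$ and $X_{t,a}=\sum_{t'\le t}x_{t',a}$. Play $q_t$ proportional to $\sum_a\nu_a(X_{t-1,a})_+\,q_t^a$, or arbitrarily if this vanishes. Then $\sum_a\nu_a(X_{t-1,a})_+\,x_{t,a}=0$. Since $(X+x)_+^2\le(X_++x)^2$, we get
\[
\E\sum_a\nu_a(X_{n,a})_+^2\le\sum_t\big(z_t^2+4\sigma_t^2/c\big)\le9\delta^2n^2.
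\]
The martingale bound also gives $\E(X_{n,a}/n-(Y-Y_a))^2\le8\delta^2$. Minkowski's inequality finishes the proof, because $(3+\sqrt8)^2<34$. \qed

\subsection{Payment Analysis}

We now begin the proof of Lemma~\ref{lem:boost}. Measure expected payments in units of $V\sigma^2\cH/\eps^2$. Recall that $\cH(S)\le\mu(S)$ for each cluster, and that $\sum_S\mu(S)\le2\cH$.

\emph{Probes.} We have $n_0\,\E\max\{\lambda,n_0\xi\}^{-2}\le2/\lambda$, so the calls in probes cost at most $4/\lambda$.

\emph{Climbs.} On $\cT_Q$, use resistance $s\rho_e/2$ for edges inside $Q$ and $\rho_e/2$ for edges in the attached branches. These resistances are feasible. In one climb, the promoted branches of a layer have total mass at most $Mf\mu(S)$, and each is attached to a single piece. Summing over the pieces of all layers,
\[
\sum_Q\cH(\cT_Q)\le\frac{2\mu(S)}s+2sMf\mu(S)=\frac{4\mu(S)}s.
\]
Each piece has at most $M$ calls in a climb. So the calls in all climbs cost at most $8PM/s\le8/\lambda$.

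\emph{Admissions.} At most one cluster is admitted in each window. This leads to at most $n_0^2$ calls, of total cost at most $2/n_0\le2/\lambda$.

\emph{Guards.} These cost at most $3n_0^{-1/3}\le3/\lambda$.

In addition there are at most $n_0(\Gamma+1)$ surveys. Each has expected payment $\sigma^2\cH/\delta^2$, and $\eps/\delta$ is a universal constant. Since $23^2\cdot17/\lambda\le1/2$, for a large enough universal $C_1$ the total expected payment is at most
\[
(V/2+C_1)\,\frac{\sigma^2\cH}{(23\eps)^2}.
\]
This holds on every instance, which is property (i).

\subsection{Regret Analysis}

Take also $C_1\ge23n_0\eps/\delta$. Suppose that $n\ge C_1A$ and that the instance is $(23\eps,C_1A)$-regular. Each window then has length at least $A$, and the restriction of the instance to any window and subtree is $(\delta,A)$-regular. So the guarantees of all calls and surveys apply, conditionally on everything decided before they start. Passing to a subtree shifts the losses of its nodes by a common amount, which does not affect regret.

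Fix a node $v^*$ and a cluster $S^*$ containing it. Let $Y_w$ and $Y_w^*$ be the average losses of the new strategy and of $v^*$ in window $w$.

Consider a call of accuracy $\eps'\ge\eps$ in a test, on a subtree containing $v^*$. Its estimate satisfies $\E(\widehat Y-Y_w^*)_+\le\eps'+\sqrt2\delta\le2\eps'$. By Markov's inequality,
\begin{equation}\label{eq:accurate}
\Pr\big(\widehat Y\le Y_w^*+4\eps'\big)\ge\tfrac12.
\end{equation}

\paragraph{Reduction to the time of admission.}
For calls outside tests, write $\widehat Y_a=Y_a$. With the weights $\nu_a$ of step (5) in window $w$, define $\eta_w\ge0$ by
\[
\eta_w^2=\frac\Gamma f\sum_a\nu_a(Y_w-\widehat Y_a)_+^2.
\]
By Lemma~\ref{lem:survey}, $\E\eta_w\le\sqrt{\Gamma/f}\,(\sqrt{34}+\sqrt2)\,\delta\le\eps$. In every test, the calls whose estimate is at most the score have total weight above $f$. Hence $Y_w-\eta_w$ is at most every score in window $w$. It is also at most the average loss of every call from steps (3) and (4) in that window.

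Let $\theta_w$ be the minimum of the three guards' average losses and of all scores of clusters other than $S^*$ in window $w$. Put $g_w=(\theta_w-Y_w^*)_+$. Let $w_0$ be the first window at whose end $S^*$ is admitted, with $w_0=n_0$ if there is none. After $w_0$, the call on $S^*$ has expected positive regret at most $\eps$ in each window. Therefore
\begin{equation}\label{eq:admit}
\E(Y-Y(v^*))_+\le2\eps+\frac1{n_0}\,\E\sum_{w\le w_0}g_w.
\end{equation}

We use two facts. First, if $S^*$ has a score below $\theta_w$ in window $w$, then $w_0\le w$. Second, the whole sequence $(\theta_w)$ is independent of the probes and climbs of $S^*$. This is because the instance is fixed in advance, and the guards and the tests of each cluster use only their own samples and randomness. We condition on $(\theta_w)$ when analyzing these probes and climbs, and split the windows by the size of $g_w$.

\paragraph{Small gaps: $g_w\le4\eps$.}
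These windows contribute at most $4\eps$ to \eqref{eq:admit}.

\paragraph{Large gaps: $g_w>4\lambda\eps$.}
The accuracy $\eps'$ of the probe of $S^*$ satisfies $4\eps'<g_w$ with probability $\min\{1,g_w/(4n_0\eps)\}$. By \eqref{eq:accurate}, its score is below $\theta_w$ with probability at least $\min\{g_w,4n_0\eps\}/(8n_0\eps)$.

The probes are independent. In a sequence of independent trials, the success probabilities up to and including the first success have expected sum at most $1$. So the terms $\min\{g_w,4n_0\eps\}$ contribute at most $8\eps$ to \eqref{eq:admit}.

For the remainder, Markov's inequality for the three independent guards gives $\Pr(g_w>x)\le(n_0^{2/3}\eps/x)^3$. Integrating yields $\E(g_w-4n_0\eps)_+\le\eps$. Large gaps thus contribute at most $9\eps$.

\paragraph{Intermediate gaps: $4\eps<g_w\le4\lambda\eps$.}
The first $n_0/\lambda$ such windows contribute at most $4\eps$. Suppose there are more, and let $G$ be the set of the first $n_0/\lambda$. We show that
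\begin{equation}\label{eq:climb}
\Pr(w_0>\max G)\le1/\lambda.
\end{equation}
The later intermediate windows then contribute at most another $4\eps$.

Call $x\in G$ \emph{dense} if $|G\cap[x,x+m)|\ge m/(4\lambda)$ for all integers $1\le m\le n_0$. Cover the other points of $G$ greedily from the left by intervals that violate this condition. These intervals are disjoint and lie in $[1,2n_0)$, so they contain at most $n_0/(2\lambda)$ points of $G$. Thus at least $n_0/(2\lambda)$ points are dense, and a climb starts at a dense point with probability at least $1/(2\lambda)$. For such a start and every $j\le s$,
\[
|G\cap I_j|\ge\frac{b^j}{4\lambda}-b^{j-1}=b^{j-1}\ge\frac{|I_j|}b.
\]

Follow the pieces met by the path from $v^*$ to the root of $S^*$. There is at most one in each layer. The first piece $Q$ has $v^*\in\cT_Q$. Suppose that the current piece $Q$ lies in layer $j$ and has $v^*\in\cT_Q$.

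Given the earlier stages, the $M$ tests of stage $j$ are independent. By \eqref{eq:accurate}, each has probability at least $1/(2b)$ of falling in a window $w\in G$ and giving $Q$ an estimate below $\theta_w$. They all fail with probability at most $e^{-M/(2b)}\le1/(2s)$. If one succeeds, there are two possibilities.
\begin{itemize}[nosep]
\item The test promotes the call of $Q$. Then the subtree of the next piece on the path contains $v^*$.
\item It does not. Then its score is at most the estimate of $Q$, which is below $\theta_w$, so $w_0\le\max G$.
\end{itemize}
The call of the top piece is never promoted. By a union bound over at most $s$ stages, a climb with a dense start forces $w_0\le\max G$ with probability at least $1/2$. The $P$ independent climbs therefore all fail with probability at most $(1-\frac1{4\lambda})^P\le e^{-\lambda}$. This proves \eqref{eq:climb}.

Adding the three contributions in \eqref{eq:admit} gives
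\[
\E(Y-Y(v^*))_+\le(2+4+9+8)\,\eps=23\eps.
\]
This is property (ii), and it completes the proof of Lemma~\ref{lem:boost}. \qed

\end{document}
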